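# A short proof of consistency for the discrete log-concave MLE in higher dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jankowski and Tian (2018) introduced the extendible log-concave (eLC) distributions on $\mathbb Z^d$ and studied the consistency of their maximum likelihood estimator under misspecification. We give a short proof of their consistency theorem, assuming only that the true distribution has a finite mean. The estimator converges almost surely, in every $l_k$ distance and in Hellinger distance, and its limit is the Kullback–Leibler projection onto the eLC class whenever that projection exists. An example on $\mathbb Z^2$ shows that the projection can fail to exist under the original assumptions. In that case the estimator still converges, to the common limit of all minimizing sequences.

*Key words and phrases:* Consistency, convex-extendible function, Kullback–Leibler projection, log-concave, maximum likelihood.

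## 1 Introduction

Under suitable conditions, a log-concave maximum likelihood estimator (MLE) converges even when the model is wrong. Its limit is then the log-concave distribution nearest to the truth in Kullback–Leibler (KL) divergence. Cule and Samworth (2010) and Dümbgen et al. (2011) proved this for densities on $\mathbb R^d$, and Balabdaoui et al. (2013) for probability mass functions (PMFs) on $\mathbb Z$.

On $\mathbb Z^d$ one must first choose among several notions of convexity (Murota and Shioura, 2001). Jankowski and Tian (2018) chose convex-extendibility, which defines their eLC class. Their main result, Theorem 4.1, says that the eLC MLE converges almost surely to the KL projection $\widehat p_0$ of the true PMF $p_0$. They assume that $p_0$ has finite mean and entropy, and that its support has a closed convex hull. (We take result numbers and assumptions from the appendices of that paper, which contain its proofs.)

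Their proof, the only one we know of for $d\ge2$, has four main parts:

- a closure theorem for the class, based on equi-Lipschitz bounds and the Arzelà–Ascoli theorem;
- an exponential envelope for minimizing sequences;
- a variational inequality, which gives tightness of the MLE;
- a double limit for a regularized log-likelihood, with $\log(p+b)$ in place of $\log p$.

The proof below needs none of these. We enlarge the class by allowing total mass less than one and asking only for Jensen's inequality. The larger class is compact by a diagonal argument. Since $-\log q\ge0$ for a mass function $q$, Fatou's lemma applies directly to the likelihood, and optimality prevents any loss of mass in the limit. A separating hyperplane argument then shows that the enlargement has not changed the optimal value. We assume only a finite mean.

The original statement needs one correction. The existence of $\widehat p_0$ within the eLC class, asserted in Theorem 2.2 of Jankowski and Tian (2018), can fail under the assumptions above (Example 2.1). We prove convergence for every $p_0$ with finite mean, and we show that the limit is $\widehat p_0$ in every case where $\widehat p_0$ exists.

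Several ingredients are classical. Consistency through compactification goes back to Wald (1949) and Kiefer and Wolfowitz (1956). Uniqueness through geometric means is the argument of Cule and Samworth (2010) and of Jankowski and Tian (2018). Limits of KL minimizing sequences are the generalized reverse information projections of Csiszár and Matúš (2003). The induction in Lemma B.1 is modelled on the usual proof of Jensen's inequality on convex sets that need not be closed (Ferguson, 1967, Chapter 2).

Section 2 treats the projection, Section 3 the estimator, and Section 4 its consistency. Background is in Appendix A and the proofs are in Appendix B.

## 2 Log-concavity and projection in higher dimensions

### 2.1 Definitions

Unlabelled sums run over $z\in\mathbb Z^d$. We write $\|z\|$ for the maximum norm and $x_+=\max(x,0)$, and we set $-\log0=\infty$ and $0\cdot\infty=0$. A PMF $p$ has *finite mean* if $\sum\|z\|p(z)<\infty$. For $1\le k\le\infty$, let $l_k(p,q)$ be the $\ell^k$ norm of $p-q$. The Hellinger distance is given by $H^2(p,q)=\frac12\sum(\sqrt p-\sqrt q)^2$.

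A PMF $p$ is *eLC* if $-\log p$ is convex-extendible, which means that on $\mathbb Z^d$ it is a supremum of affine functions (Appendix A.1). The class of eLC PMFs is denoted by $\mathcal P_0$.

**Definition 2.1.** Let $\mathcal Q$ be the class of functions $q:\mathbb Z^d\to[0,1]$ such that $\sum q\le1$ and
$$
q(z)\ \ge\ \prod_{i=1}^m q(z_i)^{\lambda_i} \tag{1}
$$
whenever $z,z_1,\dots,z_m\in\mathbb Z^d$ and $z=\sum_i\lambda_iz_i$, with $\lambda_i>0$ and $\sum_i\lambda_i=1$.

Condition (1) is Jensen's inequality for $-\log q$. A supremum of affine functions satisfies that inequality, so $\mathcal P_0\subset\mathcal Q$.

For a PMF $p$ and a function $q:\mathbb Z^d\to[0,1]$, put
$$
L(p,q)=\sum p(z)\{-\log q(z)\}\in[0,\infty].
$$
Summing the inequality $-p\log p\le-p\log q+q-p$ gives Gibbs' inequality: $L(p,p)\le L(p,q)$ whenever $\sum q\le1$. If $p$ has finite mean, the choice $q\propto e^{-\|z\|}$ shows that its entropy $L(p,p)$ is finite. The KL divergence is then
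$$
\rho_{KL}(q\,\|\,p)=\sum p\log(p/q)=L(p,q)-L(p,p). \tag{2}
$$

### 2.2 The Kullback–Leibler projection

The whole argument rests on two lemmas. The first gives existence, uniqueness and stability of the projection onto $\mathcal Q$.

**Lemma 2.1.** *Let $p$ be a PMF with finite mean. Then $L(p,\cdot)$ has a unique minimizer $p^*$ over $\mathcal Q$. It is a PMF, and $L(p,p^*)<\infty$. Moreover, if PMFs $p_n$ converge pointwise to $p$, and $q_n\in\mathcal Q$ satisfy*
$$
\limsup_{n\to\infty}L(p_n,q_n)\le\inf_{q\in\mathcal Q}L(p,q), \tag{3}
$$
*then $l_1(q_n,p^*)\to0$.*

The second says that $\mathcal P_0$ and $\mathcal Q$ give the same optimal value.

**Lemma 2.2.** *If $p$ is a PMF with finite mean, then $\inf_{r\in\mathcal P_0}L(p,r)=L(p,p^*)$.*

Together they describe $p_0^*$ in terms of the eLC class alone.

**Theorem 2.1.** *Let $p_0$ be a PMF with finite mean. Every minimizing sequence for $\rho_{KL}(\cdot\,\|\,p_0)$ over $\mathcal P_0$ converges in $l_1$ to $p_0^*$. A minimizer $\widehat p_0$ over $\mathcal P_0$ exists if and only if $p_0^*\in\mathcal P_0$, and then $\widehat p_0=p_0^*$.*

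### 2.3 Existence within the eLC class

**Proposition 2.1.** *Let $p_0$ be a PMF with finite mean. Then $p_0^*\in\mathcal P_0$ in each of the following cases:*

1. *$p_0\in\mathcal P_0$, in which case $p_0^*=p_0$;*
2. *the support of $p_0$ is finite;*
3. *the support of $p_0$ has convex hull $\mathbb R^d$;*
4. *$d=1$.*

Only the second case is used in the proof of consistency, where it gives existence of the MLE. The next example shows that it is not enough for the support to have a closed convex hull.

**Example 2.1.** Let $S=\{0,1\}\times\{0,1,2,\dots\}$, and consider the PMF
$$
p_0(i,y)=c\,e^{-(1+i)y},\qquad (i,y)\in S,
$$
with $p_0=0$ off $S$. Its mean and entropy are finite, and $\operatorname{conv}S=[0,1]\times[0,\infty)$ is closed.

Let $\ell$ be an affine minorant of $h=-\log p_0$. Comparison along the half-line $i=0$ shows that the slope of $\ell$ in $y$ is at most $1$. Hence
$$
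\ell(1,1)\le\ell(1,0)+1\le h(1,0)+1=h(1,1)-1,
$$
and so $p_0\notin\mathcal P_0$.

Now define PMFs on $S$ by $r_m(i,y)=c_m\exp[-\max\{y,\,2y-m(1-i)\}]$. They are eLC, because the function equal to $0$ on $S$ and $\infty$ elsewhere on $\mathbb Z^2$ is $\sup_{M>0}M\max\{0,-i,i-1,-y\}$. By dominated convergence, $c_m\to c$ and
$$
\rho_{KL}(r_m\,\|\,p_0)=\log(c/c_m)+\sum_{y\ge0}p_0(0,y)(y-m)_+\to0 .
$$
The infimum of the divergence over $\mathcal P_0$ is therefore zero. Only $p_0$ could attain it, so no minimizer exists.

Since $r_m\to p_0$ pointwise, this is a counterexample to the closure statement of Jankowski and Tian (2018, Theorem 2.1) as well as to the existence statement in their Theorem 2.2. The step that fails is the passage from bounded boxes to the whole support: $p_0$ conditioned on any bounded box meeting $S$ is eLC, but $p_0$ is not.

## 3 The maximum likelihood estimator

Let $X_1,X_2,\dots$ be independent with PMF $p_0$, and let $\bar p_n$ be the empirical PMF of the first $n$ observations. The eLC MLE $\widehat p_n$ minimizes
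$$
L(\bar p_n,r)=-\frac1n\sum_{i=1}^n\log r(X_i)
$$
over $r\in\mathcal P_0$. The support of $\bar p_n$ is finite, so Theorem 2.1 and Proposition 2.1 apply to it and give the following.

**Corollary 3.1.** *For every sample, the MLE exists, is unique, and equals $(\bar p_n)^*$. In particular, $L(\bar p_n,\widehat p_n)\le L(\bar p_n,q)$ for all $q\in\mathcal Q$.*

## 4 Consistency

**Theorem 4.1.** *Let $p_0$ be a PMF on $\mathbb Z^d$ with finite mean. With probability one,*
$$
l_k(\widehat p_n,p_0^*)\to0\quad\text{for all }1\le k\le\infty,\qquad\text{and}\qquad H(\widehat p_n,p_0^*)\to0 .
$$
*If $\rho_{KL}(\cdot\,\|\,p_0)$ has a minimizer $\widehat p_0$ over $\mathcal P_0$, then the limit $p_0^*$ is $\widehat p_0$. In particular, if $p_0$ is eLC, then the limit is $p_0$.*

# Appendices

## A Appendix: background from convex analysis

### A.1 Discrete

The convex closure of $h:\mathbb Z^d\to\mathbb R\cup\{\infty\}$ is
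$$
\bar h(x)=\sup\{\ell(x):\ \ell\text{ affine and }\ell\le h\text{ on }\mathbb Z^d\}.
$$
Following Murota and Shioura (2001), $h$ is *convex-extendible* when $\bar h$ and $h$ agree on $\mathbb Z^d$. This holds exactly when $h$ is a supremum of some family of affine functions, since each member of such a family is a minorant of $h$. The condition is known to be slightly stronger than Jensen's inequality on the lattice; see Murota and Tamura (2022, Section 3.1).

### A.2 Continuous

We use one result on convex sets, a special case of the separation theorem.

**Theorem A.1** (Rockafellar, 1970, Theorem 11.3). *Let $C$ be a nonempty convex subset, not necessarily closed, of a finite-dimensional Euclidean space $E$, and let $x\in E\setminus C$. Then there is a nonzero $w\in E$ such that $\langle w,y\rangle\le\langle w,x\rangle$ for all $y\in C$.*

## B Appendix: Proofs

### B.1 Proofs from Section 2.2

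*Proof of Lemma 2.1.* Let $v=\inf_{q\in\mathcal Q}L(p,q)$. The eLC PMF proportional to $e^{-\|z\|}$ shows that $v<\infty$.

Suppose that $p_n\to p$ pointwise and that (3) holds. By a diagonal argument, every subsequence of $(q_n)$ has a further subsequence that converges pointwise, say to $q$. Both (1) and the bound $\sum q_n\le1$ pass to the limit, so $q\in\mathcal Q$. The terms $p_n(z)\{-\log q_n(z)\}$ are nonnegative. Along this subsequence they converge to $p(z)\{-\log q(z)\}$ wherever $p(z)>0$. Fatou's lemma and (3) therefore give $L(p,q)\le v$, so $q$ is a minimizer. Taking $p_n=p$ and a minimizing sequence $(q_n)$ shows that minimizers exist.

Let $q$ and $q'$ be minimizers, and put $c=\sum\sqrt{qq'}$. Both are positive on the support of $p$, so $c>0$. Also,
$$
0\le\sum(\sqrt q-\sqrt{q'})^2=\sum q+\sum q'-2c\le2-2c. \tag{4}
$$
The PMF $\sqrt{qq'}/c$ satisfies (1), so
$$
v\le L(p,\sqrt{qq'}/c)=v+\log c .
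$$
Thus $c\ge1$, and (4) forces $q=q'$ and $\sum q=c=1$. The minimizer $p^*$ is therefore unique and is a PMF.

It follows that under (3) the whole sequence $q_n$ converges pointwise to $p^*$. Since $\sum q_n\le\sum p^*$, dominated convergence gives
$$
l_1(q_n,p^*)\le2\sum(p^*-q_n)_+\to0 . \qquad\square
$$

For $q\in\mathcal Q$, the function $-\log q$ may have too few affine minorants, as in Example 2.1. The next lemma supplies affine functions that are minorants up to a small average error.

**Lemma B.1.** *Let $p$ be a PMF with finite mean, let $q\in\mathcal Q$, and put $h=-\log q$ and $D=\{z:q(z)>0\}$. For every $a\in\mathbb Z^d$, real $t<h(a)$ and $\delta>0$, there is an affine function $\ell$ such that*
$$
\ell(a)=t\qquad\text{and}\qquad\sum_{z\in D}p(z)\{\ell(z)-h(z)\}_+\le\delta .
$$

*Proof.* Translate so that $a=0$. For a linear subspace $V\subset\mathbb R^d$ and $b\in\mathbb R^d$, let
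$$
F_V(b)=\sum_{z\in D\cap V}p(z)\{t+b^Tz-h(z)\}_+ .
$$
This is finite, because $h\ge0$ and $p$ has finite mean. We show by induction on $\dim V$ that $\inf F_V=0$. The case $V=\mathbb R^d$ is the lemma.

We may assume that $D\cap V$ is nonempty. Since $t<h(0)$, condition (1) shows that $(0,t)$ lies outside the convex hull of $\{(z,s):z\in D\cap V,\ s\ge h(z)\}$. Theorem A.1 gives a nonzero $(u,\gamma)\in V\times\mathbb R$ with
$$
u^Tz\le\gamma(s-t)\qquad\text{for all }z\in D\cap V,\ s\ge h(z). \tag{5}
$$
Letting $s\to\infty$ shows that $\gamma\ge0$. If $\gamma>0$, then $F_V(u/\gamma)=0$. This covers $\dim V=0$, where $u=0$.

If $\gamma=0$, then $u\ne0$ and $u^Tz\le0$ on $D\cap V$. The subspace $W=\{x\in V:u^Tx=0\}$ has smaller dimension than $V$. Fix $b$ and let $m\to\infty$. The terms of $F_V(b+mu)$ with $z\in W$ do not change, and the others decrease to zero. By dominated convergence, $F_V(b+mu)\to F_W(b)$. Hence $\inf F_V\le\inf F_W=0$. $\square$

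*Proof of Lemma 2.2.* Since $\mathcal P_0\subset\mathcal Q$, the infimum is at least $L(p,p^*)$. For the reverse inequality, put $h=-\log p^*$ and fix $\varepsilon>0$. Choose a nonempty finite set $A\subset\mathbb Z^d$ with $\sum_{z\notin A}e^{-\varepsilon\|z\|}\le\varepsilon$, and let $\delta=\varepsilon/|A|$. For each $a\in A$, apply Lemma B.1 with $q=p^*$ and $t=-\log\{p^*(a)+\delta\}$ to obtain an affine function $\ell_a$. Define
$$
g(z)=\varepsilon\|z\|+\max\Big\{0,\ \max_{a\in A}\ell_a(z)\Big\}.
$$
Then
$$
Z:=\sum e^{-g(z)}\le\sum_{a\in A}\{p^*(a)+\delta\}+\sum_{z\notin A}e^{-\varepsilon\|z\|}\le1+2\varepsilon .
$$
The function $g$ is a maximum of finitely many affine functions, so $r=e^{-g}/Z$ belongs to $\mathcal P_0$. On the support of $p$ we have $0\le h<\infty$, and hence
$$
g(z)\le\varepsilon\|z\|+h(z)+\sum_{a\in A}\{\ell_a(z)-h(z)\}_+ .
$$
Summing against $p$ and using $\log Z\le2\varepsilon$, we obtain
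$$
L(p,r)=\sum p(z)g(z)+\log Z\le L(p,p^*)+\varepsilon\Big\{3+\sum\|z\|p(z)\Big\}.
$$
Let $\varepsilon\to0$. $\square$

*Proof of Theorem 2.1.* By (2) and Lemma 2.2, a minimizing sequence in $\mathcal P_0$ satisfies (3) with $p_n=p=p_0$. It converges to $p_0^*$ by Lemma 2.1. Applying this to a constant sequence shows that any minimizer equals $p_0^*$. Conversely, if $p_0^*\in\mathcal P_0$, then it is a minimizer over $\mathcal P_0$, because $\mathcal P_0\subset\mathcal Q$. $\square$

### B.2 Proofs from Section 2.3

*Proof of Proposition 2.1.* Put $h=-\log p_0^*$, and let $D$ be the support of $p_0^*$. It contains the support of $p_0$. In cases 2–4 we fix $a\in\mathbb Z^d$ and a real $t<h(a)$, and show that $\bar h(a)\ge t$. We may translate so that $a=0$.

1. By Gibbs' inequality, $p_0$ minimizes $L(p_0,\cdot)$ over $\mathcal Q$.

2. Let $K$ be the convex hull of the support of $p_0$. The function $p_0^*1_K$ belongs to $\mathcal Q$ and is also a minimizer, so it equals $p_0^*$. Thus $D$ is finite. Apply Lemma B.1 with $q=p_0^*$ and $p$ uniform on $D$. Then $\ell-|D|\delta$ is an affine minorant of $h$, so $\bar h(0)\ge t-|D|\delta$. Let $\delta\to0$.

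3. Use (5) with $V=\mathbb R^d$. Since $D$ lies in no half-space, $\gamma>0$. Then $t+u^Tz/\gamma$ is an affine minorant of $h$.

4. Use (5) with $V=\mathbb R$. If $\gamma>0$, argue as in case 3. Otherwise $uz\le-|u|<0$ for every nonzero $z\in D$. Since $h\ge0$, the function $t+muz$ is a minorant of $h$ for large $m$. $\square$

### B.3 Proofs from Section 4

*Proof of Theorem 4.1.* The nonnegative variables $-\log p_0^*(X_i)$ have finite expectation $L(p_0,p_0^*)$. By the strong law of large numbers and the countability of $\mathbb Z^d$, there is an event of probability one on which $\bar p_n\to p_0$ pointwise and $L(\bar p_n,p_0^*)\to L(p_0,p_0^*)$. On this event, Corollary 3.1 gives
$$
L(\bar p_n,\widehat p_n)\le L(\bar p_n,p_0^*)\to L(p_0,p_0^*).
$$
Thus (3) holds, and Lemma 2.1 yields $l_1(\widehat p_n,p_0^*)\to0$. The other distances follow from $l_k\le l_1$ and $2H^2\le l_1$. Theorem 2.1 and case 1 of Proposition 2.1 identify the limit. $\square$
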